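# Partial-Label Regression with Worst-Case Candidate Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial-label regression, each instance comes with a few real-valued candidate labels, one of which is correct. Minimizing the least loss over the candidates is known to be consistent, but this objective is nonconvex. We ask how many examples an efficient learner needs to minimize it when the $k$ candidates are generated in the worst possible way. For linear models with $d$-dimensional Gaussian features, the answer is $d^{\,k-\Theta(\log^2k)}$. The upper bound is a polynomial-time method that allows the false labels to depend arbitrarily on the instance. The lower bound applies to statistical query algorithms and low-degree tests, even when the ambiguity degree is below $1/k$. Both rest on a new theorem about quadrature: an unbiased random rule with positive weights that integrates polynomials of degree $2n$ exactly against the Gaussian needs $n+\Theta(\log^2n)$ nodes, and this many suffice.

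## Introduction

Exact labels are often expensive, while a short list containing the correct label is cheap. Learning from such lists is called *partial-label learning* (Cour, Sapp, and Taskar 2011). Cheng et al. (2023) formulated its real-valued version, *partial-label regression* (PLR). Their identification method charges a model only for the candidate it fits best. They proved it consistent for realizable data whose ambiguity degree is below one.

That guarantee concerns a global minimizer of a nonconvex risk. Their experiments suggest that a good minimizer is easy to find, since the error usually grows only mildly as the number of false labels rises from 2 to 16. However, those false labels are uniform and independent of the true label, and the authors leave other generation processes to future work.

For a linear model with Gaussian features, independent false labels are indeed harmless: regressing the sum of the candidates on the features recovers the model from $O(d)$ examples. When the false labels are correlated with the true one, this shortcut disappears. This raises the question: *how hard can a set of $k$ candidate labels make linear regression?*

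We answer it as follows.

- We construct candidate sets of size $k$, with small ambiguity degree, that leave the first $2k-O(\log^2k)$ moments of the true label unchanged when they are observed.
- We prove that no generation process does better, apart from the constant in front of $\log^2k$.
- We deduce that statistical query algorithms and low-degree tests need $d^{\,k-O(\log^2k)}$ examples.
- We give a polynomial-time method that makes the identification risk small from $d^{\,k-\Omega(\log^2k)}$ examples, however the false labels are chosen.

The first two results are the core of the paper. The other two combine them with known techniques.

## Preliminaries

This section fixes the learning problem and reviews the closest work.

**Partial-Label Regression.** An example is a pair $(x,S)$. The features are $x\sim N(0,I_d)$, and $S$ is a set of at most $k$ reals that contains $y=w\cdot x$, where $|w|\le1$. The risk of the identification method is
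$$R_{\min}(u)=\mathbb E\min_{s\in S}(u\cdot x-s)^2 .$$
The learner must output $u$ with $|u|\le1$ and $R_{\min}(u)\le\varepsilon$. We fix $k$ and $\varepsilon$ and let $d$ grow. A standard covering argument shows that $O_\varepsilon(d)$ examples suffice if computation is free.

This loss is a case of the infimum loss of Cabannes, Rudi, and Bach (2020), and Atenas et al. (2026) apply a proximal subgradient method to it. Picking one candidate at random reduces PLR to list-decodable regression with inlier fraction $1/k$, where $d^{O(k^4)}$ examples suffice (Karmalkar, Klivans, and Kothari 2019; Raghavendra and Yau 2020). Diakonikolas et al. (2021) prove a $d^{\Omega(\sqrt k)}$ statistical query bound for that more general problem, but it does not transfer to PLR. For $K$-class classification from partial labels, Diakonikolas et al. (2025a) prove a $d^{\Omega(K)}$ bound.

**Single-Index Models.** If $S$ depends on $x$ only through $y$, PLR is a single-index model with response $S$. Damian et al. (2024) showed that such a model costs about $d^{g/2}$ examples when $g\ge2$. Here the *generative exponent* $g$ is the order of the first moment of $y$ that the response changes. They also showed that every value of $g$ occurs. We need the largest value that can occur when the response determines $y$ up to $k$ possibilities.

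**Random Quadrature.** Gauss quadrature is exact in degree $2n-1$ with $n$ nodes, but it is deterministic. Unbiased random rules that are exact on polynomials go back to Ermakov and Zolotukhin (1960) and Haber (1969). The former construction uses $2n+1$ nodes for degree $2n$, with signed weights. The same count is possible with positive weights, by the integral representation of moment sets (Winkler 1988). We know of no smaller general count for the Gaussian.

## The Proposed Methods

We first describe a generation process that hides many moments and show that it is nearly optimal. We then turn these two facts into a hardness result and a learning method.

**Notations.** Let $\mu$ be the standard Gaussian measure, $\phi$ its density, and $h_0,h_1,\dots$ its orthonormal polynomials. A *generation process* draws a finite set $S\ni y$ given $y\sim\mu$. Its *ambiguity degree* is $\sup_{y'\ne y}\Pr(y'\in S\mid y)$. It *hides $m$ moments* if
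$$\mathbb E[h_i(y)\mid S]=0\quad\text{almost surely, for }1\le i\le m .$$
Let $m(k)$ be the largest number of moments that a process with $|S|\le k$ can hide. Testing against $\prod_{s\in S}(y-s)^2$ gives $m(k)\le2k-1$.

### The Quadrature Generation Method

Let $\nu$ be the conditional law of $y$ given $S$. It is supported on $S$ and satisfies $\mathbb E\nu=\mu$. The process hides $m$ moments exactly when $\nu$ agrees with $\mu$ on polynomials of degree at most $m$. Conversely, any such random measure gives a process: draw $y\sim\nu$ and reveal the support of $\nu$. Thus hiding moments is the same task as building an unbiased positive quadrature rule.

We start from a randomly shifted grid that follows the density of the Gauss nodes. Near the edges $\pm2\sqrt n$ we add $O(\log n)$ nodes on each of $O(\log n)$ dyadic scales. The resulting rule is almost exact and almost unbiased. A small perturbation makes it exact, and one more random node removes the bias.

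**Theorem 1.** *There is an absolute constant $C$ such that, for all large $n$, some generation process with $|S|\le n+C\log^2n$ hides $2n$ moments and has ambiguity degree at most $n^{-2}$.*

Theorem 1 asymptotically halves the classical count of $2n+1$ nodes. If sets of a fixed size are wanted, they can be padded with independent Gaussians.

**Optimality.** The surplus of order $\log^2n$ cannot be avoided.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $n$, no generation process with $|S|\le n+c\log^2n$ hides $2n$ moments.*

The reason is that a rule with $j$ surplus nodes defines a rational function of degree at most $j$. Unbiasedness forces this function to approximate a square root within $n^{-\Omega(1)}$. Since Newman (1964), it has been known that the best such error is $e^{-\Theta(\sqrt j)}$.

Together, Theorems 1 and 2 give
$$m(k)=2k-\Theta(\log^2k).\tag{1}$$

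**Hardness Analysis.** Fix a generation process. For a unit vector $w$, let $P_w$ be the resulting law of $(x,S)$. Let $P_0$ have the same marginals, with $x$ and $S$ independent. The oracle $\mathrm{VSTAT}(N)$ of Feldman et al. (2017) models $N$ examples. Given a $[0,1]$-valued function with mean $p$, it returns $p$ up to an adversarial error of $\max\{1/N,\sqrt{p(1-p)/N}\}$.

**Theorem 3.** *Suppose a generation process hides $m$ moments and has ambiguity degree below one. There are $\varepsilon_0,c_0>0$, independent of $d$, such that the following hold for $d\ge40$ and $w$ uniform on the unit sphere.*

*(a) Let $1\le q\le d/10$ and $N\le c_0(d/q)^{(m+1)/2}$. For some valid $\mathrm{VSTAT}(N)$ oracle, every learner making at most $e^q/10$ queries attains $R_{\min}\le\varepsilon_0$ with probability less than $1/3$.*

*(b) Let $F$ be a square-integrable function of $N$ examples. Suppose it is a polynomial of degree $D\le d/4$ in the features, with arbitrary dependence on the candidate sets. Then*
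$$\big(\mathbb E_w\mathbb E_{P_w^N}F-\mathbb E_{P_0^N}F\big)^2\le\Big(e^{2N(D/d)^{(m+1)/2}}-1\Big)\operatorname{Var}_{P_0^N}F .$$

For the process of Theorem 1 with $n=k-\lceil C\log^2k\rceil$, both kinds of method therefore need $d^{\,k-O(\log^2k)}$ examples.

### The Spectral Identification Method

Theorem 2 says that some low moment always leaks. To use this, we keep a current model $u$ and round the residual set $S-u\cdot x$ to a finite grid. For each rounded set, we estimate the Hermite moment tensors of $x$ up to order $m(k)+1$. We then take a short step along each of their leading singular directions and recurse. The resulting search tree has size independent of $d$. We return its node of least validation loss.

**Convergence Analysis.** The guarantee needs no assumption on the false labels.

**Theorem 4.** *Fix $k\ge1$ and $\varepsilon\in(0,1]$. There is an algorithm, running in time polynomial in $d\ge2$, that uses*
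$$O_{k,\varepsilon}\big(d^{\lceil(m(k)+1)/2\rceil}\log d\big)$$
*examples and attains $R_{\min}\le\varepsilon$ with probability at least $2/3$. The false labels may depend arbitrarily on $x$. Each candidate may also be recorded with an error up to a positive constant depending on $k$ and $\varepsilon$.*

By (1), this is $d^{\,k-\Omega(\log^2k)}$ examples. Theorems 3 and 4 thus agree on the leading term of the exponent and on the order of its second term.

## Conclusion

We showed that $k$ candidate labels can hide $2k-\Theta(\log^2k)$ moments of a Gaussian label and no more. This places the cost of efficiently minimizing the identification risk at $d^{\,k-\Theta(\log^2k)}$ examples, against $O(d)$ with unlimited computation. A small ambiguity degree does not close the gap.

The hardness is proved only in the two restricted models of Theorem 3. Lattice methods can evade such bounds when labels are known to very high precision (Song, Zadik, and Bruna 2021). Our bounds also hold when candidates are rounded to a fine fixed precision, which is the setting in which they are best interpreted. The results are asymptotic in $k$, and the constants in Theorem 4 come from a compactness argument. The sharp constant in (1) remains open.

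## A Proof of Theorem 1

Symbols introduced in an appendix are local to it.

Let $B$ be a large absolute constant, and let $n$ be large in terms of $B$. Put
$$\eta=n^{-B},\qquad A=4B\log n\le n,\qquad L=2\sqrt n,\qquad \ell=(A/\sqrt L)^{2/3}\le1 .$$
The symbol $\mathsf P$ denotes a power of $n$ that may change between occurrences. *Its exponent never depends on $B$.* Hence $\mathsf P\eta\le n^{-2}$ at every occurrence once $B$ is large enough. Only derivatives of bounded order are used.

Let $\mathcal F=\{p\phi:\deg p\le2n\}$. The Hermite functions $\psi=(\psi_0,\dots,\psi_{2n})$ form an orthonormal basis of $\mathcal F$ in $L^2(dx)$. They satisfy $|\psi_i|\le1$ (Indritz 1961) and $\psi_i'=\sqrt{i/2}\,\psi_{i-1}-\sqrt{(i+1)/2}\,\psi_{i+1}$. So $\psi$ and its derivatives are bounded by $\mathsf P$, and $\|f\|_\infty\le\mathsf P\|f\|_2\le\mathsf P\|f\|_1$ on $\mathcal F$.

Put $b=\int\psi\,dx$. Call a finitely supported positive measure $Q$ *exact* if $Q(\psi)=b$. We will construct a random exact $Q$ whose mean is Lebesgue measure. Then $\nu=\phi Q$ agrees with $\mu$ up to degree $2n$, and $\mathbb E\nu=\mu$.

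**Step 1: Growth in the complex plane.** We use the classical argument of Mhaskar and Saff (1984). Let $s(z)=\sqrt{z^2-L^2}\sim z$ off $[-L,L]$, and let $\Omega(z)=\int_L^zs$. Then
$$e^{\Omega(z)}=e^{zs(z)/2}\Big(\frac{L}{z+s(z)}\Big)^{2n}.$$
This function is even and analytic off $[-L,L]$, and it has modulus one on that segment. For $f\in\mathcal F$, the product $fe^\Omega$ is bounded at infinity. The maximum principle gives
$$|f(z)|\le e^{-\operatorname{Re}\Omega(z)}\max_{[-L,L]}|f|.\tag{A.1}$$

The integral defining $\Omega$ gives three estimates:

- $\operatorname{Re}\Omega(z)\le0$ if $|\operatorname{Re}z|\le L$ and $\operatorname{Im}z\ge0$, because $\operatorname{Im}s\ge0$ in the upper half-plane.
- $|\operatorname{Re}\Omega(z)|\le2A$ if $|z\pm L|\le\ell$.
- $\operatorname{Re}\Omega(\pm(L+u))\ge0.9\sqrt L\,u^{3/2}$ for $u\ge0$.

The last one implies
$$\|f\|_1+\|f\|_2\le\mathsf P\max_{[-L,L]}|f|,\qquad\int_{|x|>L+\ell}|\psi|\le\mathsf P\eta^2.\tag{A.2}$$

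**Step 2: An almost exact grid.** We use a shifted trapezoidal rule, a standard source of unbiasedness (see Goda, Kazashi, and Suzuki 2022), with the endpoint map of sinc quadrature (Stenger 1993).

Fix $\theta\in[0,1]$. Let $I=(a,a')$ be one of the intervals $(-L-\ell,-L)$, $(-L,L)$, $(L,L+\ell)$. On $I$ define
$$\Phi(x)=A\log\frac{x-a}{a'-x}+\frac{\theta x}L+F(x).$$
Here $F=0$ on the two outer intervals. On the middle one,
$$F(x)=\frac1{2\pi}\int_L^x\sqrt{L^2-u^2}\,du=\frac{\Omega(x+\mathrm i0)}{2\pi\mathrm i},$$
which increases by exactly $n$ across the interval.

The map $\Phi:I\to\mathbb R$ is an increasing bijection. For an index $j=(I,i)$ with $i\in\mathbb Z$, put
$$x_j(t)=(\Phi|_I)^{-1}(i+t),\qquad\Psi_j(t)=x_j'(t)\,\psi(x_j(t)).$$

Let $\rho(x)$ be the distance from $x\in I$ to $\{a,a'\}$. Then $\Phi'\ge1/\rho$ and $|\Phi^{(r)}|\le\mathsf P\rho^{-r}$ for $r\ge1$. The $r$th derivative of $\Phi^{-1}$ is a linear combination of terms $\Phi^{(r_1)}\cdots\Phi^{(r_q)}/(\Phi')^{r+q}$ with $\sum r_l=r+q-1$. Therefore
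$$\rho(x_j)/\mathsf P\le x_j'\le\rho(x_j),\qquad|x_j^{(r+1)}|+|\Psi_j^{(r)}|\le\mathsf P\rho(x_j)\quad(r\ge0).\tag{A.3}$$
In particular, $\log\rho(x_j(t))$ is 1-Lipschitz in $t$.

Let $J(\delta)=\{j:\rho(x_j(0))\ge\delta\}$ and $r_\delta(t)=\sum_{j\in J(\delta)}\Psi_j(t)-b$.

**Lemma 1.** $\|r_\delta\|_{C^4[-2,2]}\le\mathsf P(\delta+\eta^2)$.

*Proof.* Each set $\{u\le\rho\le2u\}$ contains at most $\mathsf P$ nodes. By (A.3), the indices outside $J(\delta)$ contribute at most $\mathsf P\delta$ in $C^4$. It remains to treat the sum over all indices.

For one interval $I$, that sum is 1-periodic, with Fourier coefficients $\int_I\psi\,e^{2\pi\mathrm il\Phi}dx$ for $l\in\mathbb Z$. Let $l\ge1$. The integrand is bounded and analytic in the upper half-disc over $I$, so we may integrate over the semicircle instead. There the logarithm in $\Phi$ has imaginary part $\pi/2$, which gives a factor $e^{-\pi^2Al}$. The term $\theta z/L$ gives a factor at most one.

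By Step 1, $|\psi e^{l\Omega}|\le\mathsf P$ on the middle semicircle, and $|\psi|\le\mathsf Pe^{2A}$ on the outer ones. So the coefficient is at most $\mathsf Pe^{-7Al}$. Negative $l$ follow by conjugation. Finally, the three constant terms add up to $b$ within $\mathsf P\eta^2$, by (A.2). ∎

We keep the nodes in $J=J(\eta^2)$. Bounding the increment of $\Phi$ on $\{\rho\ge\eta^2\}$ gives
$$|J|\le n+6A\log(2L/\eta^2)+O(1)=n+O(B^2\log^2n).$$

We will move only the nodes in $J_0=J(n^{-C_0})\subseteq J$. Here $C_0$ is an absolute constant, fixed before $B\ge C_0$. By Lemma 1, it can be chosen so that
$$\sum_{j\in J_0}x_j'(t)f(x_j(t))\ge\tfrac12\int f\qquad\text{for all }0\le f\in\mathcal F,\ |t|\le2.\tag{A.4}$$

**Step 3: Making the grid exact.** Let $M(t)$ be the matrix with columns $\Psi_j(t)$ and $\Psi_j'(t)$ for $j\in J_0$.

**Lemma 2.** $|M(t)^\top c|\ge|c|/\mathsf P$ *for all $c\in\mathbb R^{2n+1}$ and $|t|\le2$.*

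*Proof.* Applying (A.4) to $q^2\phi$ with $\deg q\le n$ shows that $|J_0|\ge n+1$. Choose $n+1$ of these nodes to maximize the absolute determinant of the vectors $e^{-x_j^2/4}(1,x_j,\dots,x_j^n)$. By Cramer's rule, the associated weighted Lagrange functions are bounded by one at all nodes of $J_0$.

Their squares $\Lambda_i$ belong to $\mathcal F$. So (A.4) gives $\|\Lambda_i\|_1\le\mathsf P$, and hence $\|\Lambda_i\|_\infty+\|\Lambda_i'\|_\infty\le\mathsf P$.

Let $f=c\cdot\psi$. Hermite interpolation at the chosen nodes reads
$$f(x)=\sum_i\Big[f(x_i)+\big(f'(x_i)-\Lambda_i'(x_i)f(x_i)\big)(x-x_i)\Big]\Lambda_i(x).$$
The entries of $M^\top c$ are $x_j'f(x_j)$ and $(x_j')^2f'(x_j)+x_j''f(x_j)$, and $x_j'\ge1/\mathsf P$ on $J_0$. Thus $|f(x_i)|+|f'(x_i)|\le\mathsf P|M^\top c|$. By (A.2), $|c|=\|f\|_2\le\mathsf P|M^\top c|$. ∎

For $\xi=(\sigma_j,\tau_j)_{j\in J_0}$, define
$$H(t,\xi)=\sum_{j\in J_0}\big[(1+\sigma_j)\Psi_j(t+\tau_j)-\Psi_j(t)\big].$$
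Its derivative in $\xi$ at zero is $M(t)$. Consider the map $\zeta\mapsto H(t,M^\top(MM^\top)^{-1}\zeta)$. It fixes zero and has identity derivative there. By Lemma 2 and (A.3), its derivatives in $(t,\zeta)$ are bounded by $\mathsf P$ for $|\zeta|\le1$.

The inverse function theorem therefore gives a function $\Xi(t,v)$, defined for $|t|\le2$ and $|v|\le1/\mathsf P$, with
$$H(t,\Xi(t,v))=v,\qquad\Xi(t,0)=0,\qquad\|\Xi\|_{C^4}\le\mathsf P .$$
Set $(\sigma,\tau)=\Xi(t,v-r_{\eta^2}(t))$, and set $\sigma_j=\tau_j=0$ for $j\in J\setminus J_0$. By Lemma 1,
$$\|(\sigma,\tau)\|_{C^4}\le\mathsf P,\qquad|\sigma|+|\tau|+|\partial_t\tau|\le\mathsf P(|v|+\eta^2).\tag{A.5}$$
We restrict $v$ to a ball of radius $1/\mathsf P$ on which the last bound is at most $1/10$. Then the measure
$$Q_{t,v}=\sum_{j\in J}(1+\sigma_j)\,x_j'(t+\tau_j)\,\delta_{x_j(t+\tau_j)}$$
is positive and satisfies $Q_{t,v}(\psi)=b+v$.

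Draw $t$ from a fixed smooth density $\beta$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\beta(\cdot+i)=1$. By a change of variables, $\mathbb E_tQ_{t,v}$ has density
$$\chi_v(x)=\sum_{j=(I,i)\in J}\beta(t_j)\,\frac{1+\sigma_j(t_j,v)}{1+\partial_t\tau_j(t_j,v)}\qquad(x\in I),$$
where $t_j$ solves $t_j+\tau_j(t_j,v)=\Phi(x)-i$. Only the at most four terms with $|\Phi(x)-i|\le3/2$ occur.

Let $\chi(x)=\sum_{(I,i)\in J}\beta(\Phi(x)-i)$ be the unperturbed density. Both densities vanish outside the three intervals. We have $0\le\chi\le1$, and $\chi=1$ wherever $\rho\ge3\eta^2$. Hence (A.2) and (A.5) give, uniformly in $x$,
$$|\chi_0-\chi|\le\mathsf P\eta^2,\qquad|\nabla_v\chi_v|+|\nabla_v^2\chi_v|\le\mathsf P,\qquad\int(1-\chi)|\psi|\le\mathsf P\eta^2.\tag{A.6}$$

**Step 4: Removing the bias.**

**Lemma 3.** *Let $g$ be measurable, with $|g|\le\eta$ and $\int g\psi=0$. There is a random exact measure with at most $|J|+1$ atoms whose mean has density $1+g+\Delta$, where $|\Delta|\le\eta/2$ and $\int\Delta\psi=0$.*

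*Proof.* Put $\kappa=1+g-(1-\eta)\chi$. Then $0\le\kappa\le2\eta+1-\chi$, so $Z=\int\kappa|\psi|$ lies in $(0,\mathsf P\eta]$. Draw $Y$ with density $\kappa|\psi|/Z$, independently of $t$, and set
$$v=\frac1{1-\eta}\Big(\eta b-Z\frac{\psi(Y)}{|\psi(Y)|}\Big),\qquad Q=(1-\eta)Q_{t,v}+\frac Z{|\psi(Y)|}\,\delta_Y .$$
Then $|v|\le\mathsf P\eta$, so $Q$ is well defined, and $Q(\psi)=b$. Its mean has density
$$(1-\eta)\mathbb E\chi_v+\kappa=1+g+\Delta,\qquad\Delta=(1-\eta)(\mathbb E\chi_v-\chi).$$

Since $\int g\psi=0$, we have $\mathbb Ev=-\int(1-\chi)\psi$, and so $|\mathbb Ev|\le\mathsf P\eta^2$. Taylor's formula and (A.6) now give
$$|\Delta|\le\mathsf P\big(\eta^2+|\mathbb Ev|+\mathbb E|v|^2\big)\le\mathsf P\eta^2\le\eta/2 .$$
Taking expectations in $Q(\psi)=b$ gives $\int\Delta\psi=0$. ∎

Start with $g_0=0$. Let $Q_s$ and $\Delta_s$ be given by Lemma 3 for $g_s$, and put $g_{s+1}=-2\Delta_s$. This function again satisfies the hypotheses of the lemma. Use $Q_s$ with probability $2^{-s-1}$. The mean density telescopes:
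$$\sum_{s\ge0}2^{-s-1}\big(1+g_s-\tfrac12g_{s+1}\big)=1 .$$
For each $\theta$, we have obtained a process that hides $2n$ moments with $n+O(\log^2n)$ candidates.

**Step 5: The ambiguity degree.** The construction is measurable in $\theta$. Draw $\theta$ uniformly from $[0,1]$. Since $y\sim\mu$ for each $\theta$, the variables $\theta$ and $y$ are independent. We bound $\Pr(y'\in S\mid y)$ for $y'\ne y$ in three cases.

*One of $y,y'$ is the extra node $Y$.* Given $(\theta,s)$, each pair $(Y,x_j(t+\tau_j))$ has a density on $\mathbb R^2$. So for almost every $y$, this case has conditional probability zero for every $y'$.

*Both are grid nodes outside $J_0$.* Then $D(\theta)=\Phi(y)-\Phi(y')$ is an integer. But $D$ is affine in $\theta$ with slope $(y-y')/L\ne0$, so this has probability zero.

*Both are grid nodes, and one belongs to $J_0$.* By (A.5), $D(\theta)$ is within $\mathsf P\eta$ of an integer. The node in $J_0$ has $\rho\ge1/\mathsf P$, and distinct nodes of one interval differ in $\Phi$ by at least $4/5$. Hence $|y-y'|\ge1/\mathsf P$. The slope of $D$ then has modulus between $1/\mathsf P$ and $3$, so this case has probability at most $\mathsf P\eta\le n^{-2}$.

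On the exceptional null set of labels, take $S=\{y\}$. This proves Theorem 1. ∎

## B Proof of Theorem 2

Suppose a process with $|S|\le n+j$ hides $2n$ moments, where $1\le j\le\log^2n$ is an integer. We show that $j=\Omega(\log^2n)$.

Let $\nu$ be the conditional law of $y$ given $S$. Almost surely, it has at most $n+j$ atoms and agrees with $\mu$ up to degree $2n$. Since $\mathbb E\nu=\mu$, it almost surely has no atom at a zero of $h_n$.

**Step 1: A rational function of small degree.** For $i\le n$, let $W_i(x)=\int h_i(y)(x-y)^{-1}d\nu(y)$. By orthogonality, $W_i$ vanishes to order exactly $i+1$ at infinity. Writing $W_n$ and $W_{n-1}$ over a common denominator of degree at most $n+j$ shows that
$$R(z)=W_n(\sqrt nz)/W_{n-1}(\sqrt nz)$$
is rational of degree at most $j$.

Let $\omega$ be the image of the probability measure $h_n^2\nu$ under $y\mapsto y/\sqrt n$. Put $G(z)=\int(z-u)^{-1}d\omega(u)$. With $x=\sqrt nz$, orthogonality gives $G(z)=\sqrt n\,h_n(x)W_n(x)$. Integrating the Christoffel–Darboux identity against $\nu$ gives $\sqrt n\,(h_nW_{n-1}-h_{n-1}W_n)=1$. Hence
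$$\frac1{R(z)}=\frac1{G(z)}+\frac{h_{n-1}(\sqrt nz)}{h_n(\sqrt nz)}.\tag{B.1}$$

**Step 2: Counting walks.** Put
$$a=2+n^{-1/4},\qquad\mathcal Z=[2+n^{-1/10},3],\qquad r_0=\lceil n^{1/3}\rceil,\qquad\zeta(z)=\tfrac12\big(z-\sqrt{z^2-4}\big).$$
On $\mathcal Z$, the sum $\sum_{r>r_0}(a/z)^{2r}$ is smaller than any fixed power of $1/n$.

The last ratio in (B.1) equals $\langle e,(z-T)^{-1}e\rangle$. Here $T$ is the $n\times n$ tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{i/n}$ for $1\le i<n$, and $e$ is the last basis vector. Odd moments of $T$ at $e$ vanish. Counting closed walks shows that $\langle e,T^{2r}e\rangle$ is at most the $r$th Catalan number. For $r\le r_0$, it is at least $(1-r/n)^r$ times that number. Summing the series gives
$$h_{n-1}(\sqrt nz)/h_n(\sqrt nz)=\zeta(z)+O(n^{-1/3})\qquad(z\in\mathcal Z).\tag{B.2}$$

The measure $\mathbb E\omega$ is the rescaling of $h_n^2\mu$, so it is symmetric. Counting closed walks from level $n$ in the three-term recurrence gives
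$$\mathbb E\int u^{2r}d\omega\le\binom{2r}r(1+r/n)^r .$$
Let $\Delta=\omega(\{|u|>a\})$. Markov's inequality with $r=r_0$ gives $\mathbb E\Delta\le n^{-10}$ for large $n$.

Move the mass outside $[-a,a]$ to the nearer endpoint, and let $G_0$ be the transform of the resulting measure. The mean of that measure is still symmetric. Its $2r$th moment has not increased and is at most $a^{2r}$. Expanding in powers of $1/z$ gives
$$\mathbb EG_0(z)\le\frac{1+O(n^{-1/3})}{\sqrt{z^2-4}}\qquad(z\in\mathcal Z).\tag{B.3}$$

**Step 3: The sign of $G$.** Let $K=\sum_{i<n}h_i^2$ and $\varrho=K\phi$. Exactness on the square of $y\mapsto\sum_{i<n}h_i(x)h_i(y)$ gives $\nu(\{x\})K(x)\le1$. Let $\Lambda(E)$ be the expected number of atoms in $E$. Unbiasedness gives
$$\Lambda(E)\ge\mathbb E\int_EK\,d\nu=\int_E\varrho .$$
Thus $\Lambda-\varrho$ is a positive measure of mass at most $j$. The Hermite recurrences give $\varrho'=-\sqrt n\,h_nh_{n-1}\phi$, so $\int|\varrho'|\le\sqrt n$.

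Call the $n-1$ intervals between consecutive zeros of $h_n$ *cells*. They lie in $[-2\sqrt n,2\sqrt n]$, since $\|T\|\le2$. The function $f=h_ne^{-x^2/4}$ satisfies $f''+(n+\frac12-\frac{x^2}4)f=0$. The coefficient is at least $n^{1/3}/2$ for $|x|\le2\sqrt n-n^{-1/6}$. By Sturm comparison, every cell and both remaining end pieces have length $O(n^{-1/6})$.

Every cell $C=(g,g')$ contains an atom. Otherwise $h_n^2/((y-g)(y-g'))$ would be positive at all atoms, although its integral is zero. So the numbers $\Lambda(C)-1$ are nonnegative and sum to at most $j+1$.

The function $x\mapsto G(x/\sqrt n)$ vanishes at $g$ and decreases between its poles. It can therefore be positive at $x\in C$ only if $(g,x]$ contains an atom. Consequently,
$$\begin{aligned}\int_C\Pr\big(G(x/\sqrt n)>0\big)\,dx&\le\int_C\Lambda((g,x])\,dx\le\tfrac12|C|^2\max_C\varrho+|C|\,(\Lambda-\varrho)(C)\\&\le\tfrac12|C|+|C|\,(\Lambda(C)-1)+|C|^2\!\int_C|\varrho'|+|C|\,(\Lambda-\varrho)(C).\end{aligned}$$
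The last three terms are nonnegative. Their sum over all cells is $O(jn^{-1/6}+n^{1/6})=O(n^{1/6})$.

Now rescale by $\sqrt n$. The cells have length $O(n^{-2/3})$, and they cover $[-a,a]$ up to length $O(n^{-1/4})$. The total error above becomes $O(n^{-1/3})$.

We may also replace $G$ by $G_0$. On $[-2,2]$ we have $|G-G_0|\le n^{1/4}\Delta$. Moreover, $G_0'\le-1/25$ on each of the at most $2n$ pieces into which the poles cut this interval. So the part of $[-2,2]$ where $G_0>0\ge G$ has length at most $50n^{5/4}\Delta$.

For $z\in\mathcal Z$, the kernel $1/(z-u)$ is monotone on $[-a,a]$ and is $O(n^{1/10})$ there. Summing over cells gives
$$\mathbb E\int_{-a}^a\frac{\mathbf 1\{G_0(u)>0\}}{z-u}\,du\le\frac12\log\frac{z+a}{z-a}+O(n^{-3/20}).\tag{B.4}$$

**Step 4: Concentration.** The zeros and poles of $G_0$ interlace. Writing $G_0$ as a quotient of products of linear factors gives, for $z>a$,
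$$\log G_0(z)=-\log(z-a)-\int_{-a}^a\frac{\mathbf 1\{G_0(u)>0\}}{z-u}\,du .$$
This is Krein's exponential representation. Its use here is inspired by the theory of reflectionless Jacobi matrices (Remling 2011).

Let $U(z)=G_0(z)\sqrt{z^2-4}$ for $z\in\mathcal Z$. By (B.4) and $a>2$, we have $\mathbb E\log U\ge-O(n^{-3/20})$. Together with (B.3), this gives
$$\mathbb E[U-1-\log U]=O(n^{-3/20}).$$
Since $U-1-\log U\ge\frac14\min\{(U-1)^2,1\}$, it follows that $\Pr(|U-1|>n^{-1/20})=O(n^{-1/20})$.

By Fubini's theorem and Markov's inequality, we can fix one realization with two properties. First, $\Delta\le n^{-3}$. Second, $|U-1|\le n^{-1/20}$ on $\mathcal Z$ outside a set of length $O(n^{-1/20})$.

Also discard the points within $n^{-2}$ of an atom of $\omega$. At the remaining points of $\mathcal Z$, we have $|G-G_0|\le2/n$ and $G_0\ge1/6$. Now use (B.1), (B.2) and the identity $\sqrt{z^2-4}+\zeta=1/\zeta$. They show that
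$$R(z)=\zeta(z)+O(n^{-1/20})$$
on $[2,3]$ outside a set of length $O(n^{-1/20})$.

Substitute $v=(z-2)/(z+2)$, so that $(1-\zeta)/(1+\zeta)=\sqrt v$. Then $(1-R)/(1+R)$ is a rational function of $v$ of degree at most $j$. It satisfies the hypothesis of the next lemma with $\delta=O(n^{-1/20})$, which yields $j=\Omega(\log^2n)$.

The lemma is a form of Newman's (1964) lower bound that allows an exceptional set. Its proof uses the familiar link between rational approximation and Cauchy matrices (see Beckermann and Townsend 2017).

**Lemma 4.** *Let $f$ be a real rational function of degree at most $j$, where $j\ge1$. If $|f(v)-\sqrt v|\le\delta$ on $[0,1/5]$ outside a set of length $\delta$, then $\delta\ge e^{-O(\sqrt j)}$.*

*Proof.* Let $h=j^{-1/2}$. Draw $v_0$ uniformly from $[1/10,1/5]$, and put $v_i=v_0e^{-2hi}$ for $0\le i\le2j+1$. The probability that some $v_i$ is exceptional is at most $\delta e^{O(\sqrt j)}$. If this bound is at least one, we are done. Otherwise fix $v_0$ so that no $v_i$ is exceptional, and put $s_i=\sqrt{v_i}$.

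Consider the $(j+1)\times(j+1)$ matrix with entries $(f(v_p)-f(v_q))/(v_p-v_q)$, for even $p$ and odd $q$. Write $f=f_1/f_2$ in lowest terms. The polynomial $(f_1(v)f_2(v')-f_1(v')f_2(v))/(v-v')$ has degree less than $j$ in $v$, so this matrix is singular. It is within $\delta e^{O(\sqrt j)}$, in operator norm, of the Cauchy matrix $\big(1/(s_p+s_q)\big)$.

The entries of the inverse Cauchy matrix have modulus
$$\frac{\prod_{q'}(s_p+s_{q'})\prod_{p'}(s_{p'}+s_q)}{(s_p+s_q)\prod_{p'\ne p}|s_p-s_{p'}|\prod_{q'\ne q}|s_q-s_{q'}|}\le2e^{h(j+1)}\prod_{l\ge1}\coth^4(lh).$$
For the inequality, use $s_{q'}\le s_{q'-1}$ and $s_{p'}=e^hs_{p'+1}$ in the numerator. Since $\sum_l\log\coth(lh)\le h^{-1}\int_0^\infty\log\coth u\,du=O(\sqrt j)$, the inverse has norm at most $e^{O(\sqrt j)}$. So the Cauchy matrix is at distance at least $e^{-O(\sqrt j)}$ from every singular matrix. This proves the lemma and Theorem 2. ∎

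## C Proof of Theorem 3

The argument follows Damian et al. (2024), Feldman et al. (2017) and Brennan et al. (2021). We give it in full because $P_w$ is singular with respect to $P_0$.

**Small risk forces correlation.** For $|u|\le1$, write $u\cdot x=\alpha y+\beta g$. Here $\alpha=u\cdot w$, and $g\sim\mu$ is independent of $(y,S)$. Then $R_{\min}(u)$ is a continuous function of $(\alpha,\beta)$ that does not depend on $d$.

If it vanishes, then $\beta=0$ because $S$ is finite. Then $\alpha=1$ because the ambiguity degree is below one. By compactness, there is $\varepsilon_0>0$ such that $R_{\min}(u)\le\varepsilon_0$ implies $u\cdot w>1/2$.

**A correlation identity.** Put $a_i(S)=\mathbb E[h_i(y)\mid S]$ and $\lambda_i=\mathbb Ea_i(S)^2\le1$. Then $\lambda_0=1$ and $\lambda_1=\dots=\lambda_m=0$. Let $h_I$ denote the orthonormal Hermite polynomials on $\mathbb R^d$, indexed by multi-indices $I$. With $\rho=w\cdot w'$, rotation invariance gives
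$$\sum_{|I|=i}\mathbb E_{P_w}[h_I(x)\mid S]\;\mathbb E_{P_{w'}}[h_I(x)\mid S]=a_i(S)^2\rho^i.\tag{C.1}$$

**Part (b).** Expand $F$ in Hermite polynomials of the features, with coefficients depending on the candidate sets. By Cauchy–Schwarz and (C.1), the left side in (b) is at most
$$\Big(\mathbb E_{w,w'}\Big[\Big(\sum_i\lambda_i\rho^i\Big)^N\Big]_{\le D}-1\Big)\operatorname{Var}_{P_0^N}F .$$
Here $w,w'$ are independent and uniform, and the bracket keeps the powers of $\rho$ up to $D$. For $t\le D$ we have $0\le\mathbb E\rho^t\le(D/d)^{t/2}$. So the expectation is at most $(1+2(D/d)^{(m+1)/2})^N$, which proves (b).

**Part (a).** Let $E$ be a set of unit vectors of measure at least $e^{-q}$, and let $P_E$ be the average of $P_w$ over $E$. Hölder's inequality gives
$$\mathbb E_{w,w'\in E}\frac{|\rho|^{m+1}}{1-|\rho|}\le e^2\,\big\|\rho^{m+1}\big\|_{2q}\,\big\|(1-|\rho|)^{-1}\big\|_{2q}\le C_m(q/d)^{(m+1)/2}.\tag{C.2}$$
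The norms refer to the density of $\rho$, which is proportional to $(1-\rho^2)^{(d-3)/2}$. The second norm is bounded because $q\le d/10$.

By (C.1) and (C.2), the conditional law of $x$ given $S$ under $P_E$ almost surely has square-summable Hermite coefficients. It also has a finite moment generating function, since $S$ is finite. It therefore has the $L^2$ density with those coefficients, and $\chi^2(P_E\|P_0)$ is bounded by (C.2). For small $c_0$, this gives $\chi^2(P_E\|P_0)\le1/(2N)$.

Let a query $f$ have mean $p_0$ under $P_0$ and mean $p_w$ under $P_w$. If $p_0$ is not a valid answer for $P_w$, then
$$\operatorname{Var}_{P_0}f\le p_0(1-p_0)\le p_w(1-p_w)+|p_w-p_0|<2N(p_w-p_0)^2 .$$
Suppose the set $E$ of such $w$, with a given sign of $p_w-p_0$, had measure at least $e^{-q}$. Averaging over $E$ would contradict the inequality $(\mathbb E_{P_E}f-p_0)^2\le\chi^2(P_E\|P_0)\operatorname{Var}_{P_0}f$. So $p_0$ is a valid answer outside a set of $w$ of measure $2e^{-q}$.

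Let the oracle answer $p_0$ whenever this is valid, and fix the learner's random bits. For at least $4/5$ of all $w$, the learner sees the same answers and outputs the same $u$. By Chebyshev's inequality, $\Pr(u\cdot w>1/2)\le4/d\le1/10$. The success probability is thus at most $3/10$. ∎

## D Proof of Theorem 4

Searching conditional moments for useful directions follows Diakonikolas et al. (2025a; 2025b). Put $p=m(k)+1$. We first make the leak quantitative.

**Lemma 5.** *There is $\lambda=\lambda(k)\in(0,1/4]$ with the following property. Let $y\sim\mu$, and let $T$ be a random set of at most $k$ reals with $\Pr(\operatorname{dist}(y,T)>\lambda)\le\lambda$. Then $\mathbb E\big|\mathbb E[h_i(y)\mid T]\big|\ge\lambda$ for some $1\le i\le p$.*

*Proof.* Define
$$\Gamma(\nu)=\inf_{|T|\le k}\int\min\{1,\operatorname{dist}(y,T)\}\,d\nu(y).$$
If the lemma fails, the conditional laws of $y$ given $T$ yield a sequence of random measures $\nu_s$ with $\mathbb E\nu_s=\mu$, $\mathbb E\Gamma(\nu_s)\to0$ and $\mathbb E|\nu_s(h_i)|\to0$ for $1\le i\le p$.

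In the Wasserstein space of order $p$, the sets $\{\nu:\nu(|y|^{p+1})\le R\}$ are compact. So the laws of the $\nu_s$ are tight, and a subsequence converges in distribution to some $\nu$.

The maps $\Gamma$ and $\nu\mapsto\nu(h_i)$ are continuous on this space. Hence $\mathbb E\nu=\mu$, and almost surely $\Gamma(\nu)=0$ and $\nu(h_i)=0$ for $1\le i\le p$. The condition $\Gamma(\nu)=0$ forces $\nu$ to have at most $k$ support points. Thus $k$ candidates hide $p>m(k)$ moments, a contradiction. ∎

Put $\sigma=\sqrt\varepsilon/2$, and allow recording errors up to $\lambda\sigma/2$. All constants below depend only on $k$ and $\varepsilon$.

**Finding a signal.** Suppose the current model $u$ has error $r=w-u$ with $\sigma\le|r|\le1$, and put $\hat r=r/|r|$. From the recorded residuals $S-u\cdot x$, discard those of modulus above $2/\lambda$. Round the rest to the nearest multiple of $\lambda\sigma$. The resulting set $T$ takes at most $V=O(1)$ values.

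The pair $(\hat r\cdot x,\,T/|r|)$ satisfies the hypothesis of Lemma 5. Let
$$\mathbf H_i(x)=(i!)^{-1/2}\,\mathbb E_{g\sim N(0,I_d)}(x+\sqrt{-1}\,g)^{\otimes i}$$
be the Hermite tensor. It satisfies $\langle\mathbf H_i(x),\hat r^{\otimes i}\rangle=h_i(\hat r\cdot x)$, and $\mathbb E\langle\mathbf H_i(x),B\rangle^2\le\|B\|_F^2$ for every tensor $B$.

Put $\kappa=\lambda/(4V)$. By Lemma 5, there are $i\le p$ and a value $\tau$ such that $M=\mathbb E[\mathbf 1\{T=\tau\}\mathbf H_i(x)]$ satisfies
$$|\langle M,\hat r^{\otimes i}\rangle|\ge4\kappa,\qquad\|M\|_F\le1 .$$

**Estimating it.** View $M$ as a $d^{\lceil i/2\rceil}\times d^{\lfloor i/2\rfloor}$ matrix, and let $\widehat M$ be its empirical version from $N$ fresh examples. We use the following inequality of Tropp (2016). For independent centered $d_1\times d_2$ matrices $Z_s$,
$$\mathbb E\Big\|\sum_sZ_s\Big\|\le\sqrt{Cv}+C\big(\mathbb E\max_s\|Z_s\|^2\big)^{1/2}.$$
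Here $C=4(1+2\lceil\log(d_1+d_2)\rceil)$, and $v$ is the larger of $\|\sum\mathbb EZ_sZ_s^\top\|$ and $\|\sum\mathbb EZ_s^\top Z_s\|$.

Apply this to the $N$ centered copies of $\mathbf 1\{T=\tau\}\mathbf H_i(x)$. The second-moment bound above gives $v\le Nd^{\lceil i/2\rceil}$. Also $\|\mathbf H_i(x)\|_F=O((|x|+\sqrt d)^i)$. Hence
$$\mathbb E\|\widehat M-M\|=O\Big(\sqrt{d^{\lceil i/2\rceil}\log d/N}+(d+\log N)^{i/2}\log d/N\Big).$$
So $N=O(d^{\lceil p/2\rceil}\log d)$ ensures $\|\widehat M-M\|\le\kappa$ with any prescribed constant probability.

**Making progress.** Let $\widetilde M$ keep the singular values of $\widehat M$ above $2\kappa$. Each of them is at most twice the corresponding singular value of $M$, so $\|\widetilde M\|_F\le2$. Moreover $\|\widetilde M-M\|\le3\kappa$, so $|\langle\widetilde M,\hat r^{\otimes i}\rangle|\ge\kappa$.

Reshape $\widetilde M$ into a $d\times d^{i-1}$ matrix, with singular values $s_l$ and left singular vectors $e_l$. Then
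$$\sum_ls_l^2(e_l\cdot\hat r)^2\ge\kappa^2,\qquad\sum_ls_l^2\le4 .$$
The terms with $s_l\le\kappa/2$ contribute at most $\kappa^2/4$ to the first sum. So one of the at most $16/\kappa^2$ remaining vectors has $|e_l\cdot\hat r|\ge\kappa/3$. With $\alpha=\kappa\sigma/3$, one of the two points $u\pm\alpha e_l$ lowers the squared distance to $w$ by at least $\alpha^2$.

**The search.** Start from $u=0$. Give each node the children $u\pm\alpha e_l$, for all $i\le p$, all $\tau$, and the at most $16/\kappa^2$ leading indices $l$. Stop at depth $\lceil\alpha^{-2}\rceil$. This tree has $O(1)$ nodes. By a union bound, with probability at least $5/6$ all estimates are accurate, and then some node is within $\sigma$ of $w$.

Project all nodes onto the unit ball. One of the projected nodes has $\sqrt{R_{\min}}\le\sigma$. On the unit ball, the loss is at most $((w-u)\cdot x)^2$, which has bounded variance. Recording errors change the square root of the risk by at most $\sigma/8$.

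So $O(1)$ further examples estimate $\sqrt{R_{\min}}$ within $\sigma/2$ at every node, with probability at least $5/6$. The node with the smallest estimate then has $R_{\min}\le4\sigma^2=\varepsilon$. All operations act on matrices of size polynomial in $d$. ∎
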